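# The Diagonal Barzilai-Borwein Metric Safeguards Itself: Linear Convergence without Strong Convexity or Stepsize Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Dhar, Boyd and Shah (2019) proposed a *variable metric proximal gradient* method (VM-PG) with a *diagonal Barzilai-Borwein (BB)* metric and a nonmonotone line search. Its stepsizes have no a priori bound, so the standard theory does not apply without strong convexity. We prove that the unmodified method converges linearly on every solvable problem that combines a locally strongly convex loss of a linear model with a polyhedral regularizer. This includes underdetermined lasso and sparse logistic regression. At a nondegenerate solution with a twice continuously differentiable loss, we obtain an asymptotic rate that is independent of the line search memory and tight up to the backtracking factor. The unsafeguarded long scalar BB step can fail to converge on the same class.

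On general convex problems, the diagonal method can also fail. There we show that a floor on the metric gives convergent iterates and dimension-free rates.

## 1 Introduction

Consider the composite problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\quad F(x):=f(x)+g(x),\tag{1}$$

where $f$ is convex and $L$-smooth, $g$ is closed, proper and convex, and $F^\star=\inf F$ is finite. With positive definite metrics $U^k$, VM-PG iterates

$$x^{k+1}=\mathbf{prox}_{g,U^k}\big(x^k-(U^k)^{-1}\nabla f(x^k)\big),\tag{2}$$

where $\mathbf{prox}_{g,U}(z)=\arg\min_x\{g(x)+\frac12\|x-z\|_U^2\}$.

Park et al. (2019) fit a diagonal $U^k$ to the secant equation at cost $O(n)$. Their Theorem 1 asserts $F(x^k)\to F^\star$, without a rate. Their Theorem 2 concerns the monotone line search. It bounds the smallest squared gradient mapping by $O(1/k)$ and, for strongly convex $f$, gives a one-step contraction in a norm that changes with $k$. The proof of their Theorem 1 passes to a limit of the metrics and implicitly needs that limit to be positive definite. The algorithm does not enforce this.

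**Summary of contributions.** Let $M$ be the line search memory and $\beta$ the backtracking factor.

- **No safeguard is needed for polyhedrally regularized regression.** The metrics stay uniformly positive definite by themselves, and the iterates converge linearly for every $M$. Under nondegeneracy the asymptotic factor is at most $1-m_\star/(\beta L)$, where $m_\star$ is the least positive curvature on the active face (Theorem 1).
- **The shape of the metric has finite total variation** on any convex problem, once the metrics are bounded below. This gives a dimension-free $O(1/k)$ objective rate and an $O(1/k^2)$ squared gradient mapping. For $m$-strongly convex $f$, the coefficient of $\log(1/\epsilon)$ in the complexity drops from order $(L/m)^2$ to order $L/m$ (Theorem 2).
- **Three examples mark the limits.** Theorem 1 of Park et al. is false without an added hypothesis. Our Theorem 1 is false for the long scalar BB step. Its rate is tight up to $\beta$ (Section 4).

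### 1.1 Related Work

**Spectral scalar stepsize.** On strictly convex quadratics, the method of Barzilai and Borwein (1988) converges (Raydan, 1993), R-linearly (Dai and Liao, 2002), with factor $1-m/L$ (Li and Sun, 2021). Our Lemma 6 adapts their induction over eigenvalues. For composite problems, BB steps are combined with the line search of Grippo et al. (1986). The analyses of Wright et al. (2009), Hager et al. (2011) and Jia and Wang (2027) confine the trial stepsize to a fixed interval. Jia and Wang bound each step by the decrease of the reference value over a window. Our Lemma 3 is a summed convex counterpart, with a constant polynomial in $M$.

**Variable non-scalar metric.** Combettes and Vũ (2014), Bonettini et al. (2016) and Salzo (2017) obtain convergent iterates under summability conditions on the metrics. We use their quasi-Fejér argument, but prove the summability. Linear rates without strong convexity follow from error bounds (Luo and Tseng, 1992; Tseng and Yun, 2009) when the metrics are assumed uniformly bounded on both sides.

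Lee and Wright (2019) treat such metrics with a monotone line search. For the multiplicative backtracking used here, their bound on the accepted metric is of order $L^2/m$, which yields the $(L/m)^2$ above. Their additive backtracking avoids this loss but is a different algorithm.

**Diagonal metric.** Li and Yuan (2026) show that a short step changes the fit of Park et al. only to second order, and that clipping can keep it from reaching the Hessian diagonal. They treat both effects as obstructions and analyze other updates. We derive convergence from these same two features. Our Lemma 2 is inspired by the theorem that diagonally weighted projections onto a subspace are uniformly bounded (Stewart, 1989; Todd, 1990).

## 2 Convergence of the diagonal metric selection

### 2.1 Background

Norms without a subscript are Euclidean. Let $s^k=x^k-x^{k-1}$ and $y^k=\nabla f(x^k)-\nabla f(x^{k-1})$. The reciprocals of the long and short BB stepsizes are

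$$a_k=\frac{\langle s^k,y^k\rangle}{\|s^k\|^2},\qquad b_k=\frac{\|y^k\|^2}{\langle s^k,y^k\rangle}.$$

If $y^k=0$, the previous values are kept. By cocoercivity of $\nabla f$,

$$0<a_k\le b_k\le L,\qquad \|y^k\|^2\le L\langle s^k,y^k\rangle\le La_k\|s^k\|^2.\tag{3}$$

The diagonal BB rule forms the trial entries

$$v_i^k=\mathrm{clip}_{[a_k,b_k]}(t_i^k),\qquad t_i^k=\frac{s_i^ky_i^k+\mu u_i^{k-1}}{(s_i^k)^2+\mu}.\tag{4}$$

The line search test is

$$F(x^{k+1})\le \hat F^k-\tfrac12\|s^{k+1}\|_{U^k}^2,\qquad \hat F^k=\max_{\max\{0,k-M+1\}\le j\le k}F(x^j).\tag{5}$$

> **Algorithm 1** (Park et al., 2019)
>
> **given** $M\ge1$, $\beta>1$, $\mu>0$, a positive vector $u^{-1}$, and $x^{-1},x^0\in\operatorname{dom}g$ with $y^0\ne0$
>
> **for** $k=0,1,\dots$
> 1. Compute $v^k$ from (4).
> 2. Set $u^k=\beta^jv^k$ and $U^k=\mathrm{Diag}(u^k)$, with the least $j\ge0$ for which the step (2) passes (5).

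As in the text of Park et al., the trial metric is tested before it is rescaled. A zero step certifies optimality, so we consider only infinite runs of nonzero steps.

Let $X^\star$ be the set of minimizers, and write

$$\Delta_k=F(x^k)-F^\star,\qquad \lambda_k=\min_iu_i^k,\qquad \Lambda_k=\max_iu_i^k,\qquad W^k=U^k/\lambda_k.$$

We call $W^k$ the *shape* of the metric. The squared gradient mapping bounded by Park et al. is $e_k:=\|s^{k+1}\|_{U^k}^2$.

### 2.2 Convergence without safeguarding

**Assumption P.** We have $f(x)=h(Ax)+q^Tx$, where $A\in\mathbf R^{N\times n}$ is arbitrary and $h:\mathbf R^N\to\mathbf R$ is differentiable and strongly convex on every ball. The function $g$ is polyhedral, and $X^\star\ne\emptyset$.

The solution set may be unbounded.

**Theorem 1.** *Under Assumption P, Algorithm 1 satisfies the following for all parameters and initializations.*

*(a) We have $\inf_{k,i}v_i^k>0$. The iterates converge R-linearly to some $x^\star\in X^\star$, and $\Delta_k\to0$ R-linearly.*

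*(b) Suppose also that $h$ is $C^2$ and $-\nabla f(x^\star)\in\operatorname{ri}\partial g(x^\star)$. Let $T=(\partial g(x^\star)+\nabla f(x^\star))^\perp$, and let $m_\star$ be the least positive eigenvalue of the quadratic form $\nabla^2f(x^\star)$ restricted to $T$. Then*

$$\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le1-\frac{m_\star}{\beta L}.$$

The factor in (b) is that of proximal gradient with the fixed stepsize $1/(\beta L)$. It involves neither $M$ nor $\mu$. The relative interior condition is automatic if $g$ is zero or the indicator of an affine set.

**Stability at degenerate steps.** A step close to $\ker A$ makes $a_k$ arbitrarily small. The term $\mu u_i^{k-1}$ in (4) limits how far one such step can lower the metric. We show that only boundedly many such steps can occur in a row.

### 2.3 Convergence for general convex problems

Now suppose that $v_i^k\ge\ell>0$ for all $k$ and $i$. This holds automatically under Assumption P, and with $\ell=m$ if $f$ is $m$-strongly convex. On any other problem it can be enforced by raising $a_k$ and $b_k$ to a floor $\ell\le L$, and the next theorem also covers that variant. Define

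$$\chi=\frac L\ell,\qquad \Gamma=16\beta M^3\chi^2,\qquad V=\log\chi+\frac{4\chi\Gamma\Delta_0}{\mu\ell}.$$

**Theorem 2.** *For problem (1), suppose that all $v_i^k\ge\ell>0$.*

*(a) The shapes $W^k$ converge, and $F(x^k)\to F^\star$ even if $X^\star$ is empty.*

*(b) If $X^\star\neq\emptyset$, the iterates converge to a minimizer. For $k\ge M$,*

$$\Delta_k\le\frac{S}{\lfloor k/M\rfloor},\qquad \min_{j<2k}e_j\le\frac{\Gamma S}{k\lfloor k/M\rfloor},$$

*where $S=\frac12\beta L\chi\exp(2V)\big(\operatorname{dist}(x^0,X^\star)^2+\Gamma\Delta_0/\ell\big)$.*

*(c) Suppose also that, for some $\gamma>0$, $F(x)-F^\star\ge\frac\gamma2\operatorname{dist}(x,X^\star)^2$ whenever $F(x)\le F(x^0)$. Then the iterates converge R-linearly, and*

$$\Delta_k\le\Delta_0\Big(1+\frac{\min\{\gamma,\ell\}}{6\beta L}\Big)^{V-\lfloor k/M\rfloor}.$$

For $m$-strongly convex $f$ and any $g$, take $\gamma=\ell=m$. The unmodified method then reaches accuracy $\epsilon<\Delta_0$ within

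$$M\Big(7\beta\,\frac Lm\log\frac{\Delta_0}\epsilon+V+1\Big)$$

iterations. All proofs are in the appendix.

## 3 Scaled proximal mapping under diagonal metrics

### 3.1 Properties

The first lemma is standard.

**Lemma 1.** *Let $x^+=x+s$ be the step (2) from $x$ with metric $U$. For every $z$,*

$$F(x^+)-F(z)\le\langle Us,z-x^+\rangle+\tfrac L2\|s\|^2.$$

The second holds uniformly over all diagonal metrics, however ill-conditioned.

**Lemma 2.** *Let $g$ be polyhedral. There are $\delta,C>0$, depending only on $(A,g,\beta)$, with the following property. Take any $x\in\operatorname{dom}g$, $w\in\mathbf R^N$ and diagonal $U\succ0$. Let $s=\mathbf{prox}_{g,U}(x-U^{-1}A^Tw)-x$, and define $s'$ in the same way with $U/\beta$. Then*

$$g(x)-g(x+s)\ge\delta\|s\|-C\|As\|,\qquad \|s'\|\le C\|s\|.$$

Diagonality is essential. For $g=0$, $A=(1\ \ 0)$ and $w=1$, a full metric can produce any step with $s_1<0$.

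### 3.2 Examples

**Losses.** Assumption P allows least squares and logistic regression with any data matrix, and every convex quadratic.

**Regularizers.** It allows the lasso penalty, nonnegativity, simplex and consensus constraints, and their sums. The elastic net is covered if its quadratic part is placed in $f$.

Thus Theorem 1 applies to every solvable instance of the problem families in the experiments of Park et al.

## 4 Worst-case instances

**Proposition 1 (a hypothesis is needed).** *There is a coercive, convex, $1$-smooth $f:\mathbf R\to\mathbf R$ with a unique minimizer, and an initialization, such that Algorithm 1 with $g=0$ has $\limsup_k\Delta_k\ge3$ for all $M\ge3$, $\beta>1$ and $\mu>0$.*

**Proposition 2 (the long scalar step fails).** *Replace (4) by $v_i^k=a_k$. There is a problem in $\mathbf R^4$ satisfying Assumption P, and an initialization, such that $\limsup_k\Delta_k\ge3$ for all $M\ge4$ and $\beta>1$.*

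**Proposition 3 (tightness).** *For all $0<m_\star<L$ and all $M,\beta,\mu$, the factor in Theorem 1(b) cannot be replaced by a number smaller than $1-m_\star/L$.*

## 5 Conclusion

On polyhedrally regularized regression, the diagonal BB method converges linearly without stepsize bounds, while the long scalar step can fail. On general convex problems, a floor on the metric gives dimension-free rates.

The constant $V$ and the lower bound in Theorem 1(a) are pessimistic, though neither enters the factor in Theorem 1(b). We do not settle whether the floor can be dropped on general convex problems when $M\le2$.

# Appendix

## A Proofs and Derivations

We use two standard facts about a polyhedral $g$. The map $\partial g$ takes finitely many values, all of them closed sets. Also, $\partial g(x)\subseteq\partial g(\bar x)$ for all $x$ near a given $\bar x\in\operatorname{dom}g$.

### A.1 Proofs for Lemmas 1 and 2

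**Proof of Lemma 1.** Optimality gives $-\nabla f(x)-Us\in\partial g(x^+)$, so

$$g(x^+)\le g(z)+\langle\nabla f(x)+Us,z-x^+\rangle.$$

Smoothness and convexity give $f(x^+)\le f(z)+\langle\nabla f(x),x^+-z\rangle+\frac L2\|s\|^2$. Add the two inequalities. ∎

Taking $z=x$ shows that (5) holds once $U\succeq LI$. Hence backtracking terminates and $\lambda_k\le\beta L$. By (5), $\hat F^k$ is nonincreasing, so $F(x^k)\le F(x^0)$.

**Proof of Lemma 2.** Put $d=s-s'/\beta$. Define the *type* of $(x,w,U)$ to be

$$\big(\partial g(x+s),\ \partial g(x+s'),\ \operatorname{sign}s,\ \operatorname{sign}d\big),$$

with signs in $\{-1,0,1\}^n$. There are finitely many types. Fix one representative of each type that occurs, and mark its data with bars. For any triple of the same type,

$$-A^T\bar w-\bar U\bar s\in\partial g(x+s),\qquad -A^T\bar w-\bar U\bar s'/\beta\in\partial g(x+s').$$

The first inclusion gives

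$$g(x)-g(x+s)\ge\langle\bar U\bar s,s\rangle+\langle\bar w,As\rangle.$$

Since $\bar U$ is diagonal, $\bar U\bar s$ has the sign pattern of $s$. Thus $\langle\bar U\bar s,s\rangle$ is at least $\|s\|$ times the least nonzero $|\bar u_i\bar s_i|$. The case $s=0$ is trivial. This proves the first inequality within one type.

Monotonicity of $\partial g$, applied to both inclusions, gives $\langle\bar U\bar d,s'-s\rangle\ge0$. As $s'-s=(\beta-1)s-\beta d$, we get

$$\langle\bar U\bar d,d\rangle\le\|\bar U\bar d\|\,\|s\|.$$

The same sign argument bounds $\|d\|$ by a constant times $\|s\|$, and hence bounds $s'=\beta(s-d)$. Take the worst constants over all types. ∎

### A.2 Proof for Theorem 2

Here $\ell\le v_i^k\le L$, so $I\preceq W^k\preceq\chi I$ and $\Lambda_k\le\beta L\chi$.

**Lemma 3.** *The values $F(x^k)$ converge, and $\sum_{j\ge k}e_j\le\Gamma(\hat F^k-F^\star)$ for every $k$.*

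**Proof.** Let $E_j=\hat F^j-F(x^{j+1})$ and $D_j=\hat F^j-\hat F^{j+M}$. Then $e_j/2\le E_j\le\Delta_0$.

Choose $i\in\{j,\dots,j+M-1\}$ with $F(x^{i+1})=\hat F^{j+M}$. By (5), $e_i\le2D_j$. Lemma 1 at step $i$, with $z=x^{j+1}$, gives

$$E_j-D_j\le\sqrt{\Lambda_ie_i}\sum_{l=j+1}^i\|s^{l+1}\|+\frac\chi2e_i\le\sum_{l=j+1}^i2\chi\sqrt{\beta D_jE_l}+\chi D_j.$$

Each summand on the right is at most $2M\beta\chi^2D_j+E_l/(2M)$. Therefore

$$E_j\le4M^2\beta\chi^2D_j+\frac1{2M}\sum_{l=j+1}^{j+M}E_l.$$

Sum over $k\le j\le J$ and use $\sum_{j\ge k}D_j\le M(\hat F^k-F^\star)$:

$$\sum_{j=k}^JE_j\le8M^3\beta\chi^2(\hat F^k-F^\star)+\sum_{l=J+1}^{J+M}E_l.$$

The last sum is at most $M\Delta_0$, so $\sum_jE_j$ converges. That sum therefore tends to zero as $J\to\infty$, which proves the bound. Since $E_j\to0$ and $\hat F^j$ converges, so does $F(x^j)$. ∎

**Lemma 4.** *Let $\omega_k=\max_i|\log(W^{k+1}_{ii}/W^k_{ii})|$. Then $\sum_k\omega_k\le2V$. There are also numbers $c_k\ge0$ with $\sum_kc_k\le V$ and $\Lambda_k\le\beta L\exp(c_k)$.*

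**Proof.** Write $\operatorname{osc}(z)=\max_iz_i-\min_iz_i$, and take logarithms of vectors entrywise. Let $o_k=\operatorname{osc}(\log u^k)=\operatorname{osc}(\log v^k)$.

Let clip denote clipping to $[a_{k+1},b_{k+1}]$, and put $\tilde u=\mathrm{clip}(u^k)$. Its entries are at least $\ell$, because $u_i^k\ge\ell$ and $b_{k+1}\ge\ell$. By (4),

$$|v_i^{k+1}-\tilde u_i|\le|t_i^{k+1}-u_i^k|\le\frac{L\|s^{k+1}\|^2+e_k}{\mu}\le\frac{2\chi e_k}\mu.$$

Hence $\operatorname{osc}(\log v^{k+1}-\log\tilde u)\le\pi_k:=4\chi e_k/(\mu\ell)$.

On the logarithmic scale, both the clipping map and the identity minus that map are nondecreasing. So clipping changes the shape by exactly the oscillation it removes:

$$c_k:=\operatorname{osc}(\log u^k-\log\tilde u)=o_k-\operatorname{osc}(\log\tilde u).$$

It follows that $o_{k+1}\le o_k-c_k+\pi_k$. By Lemma 3,

$$\sum_kc_k\le\log\chi+\sum_k\pi_k\le V.$$

The vector with entries $\log(W^{k+1}_{ii}/W^k_{ii})$ has a nonnegative entry and a nonpositive entry, and its oscillation is at most $c_k+\pi_k$. Thus $\omega_k\le c_k+\pi_k$, and $\sum_k\omega_k\le2V$.

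Finally, suppose $\Lambda_k>\beta L$. Then $\mathrm{clip}(\Lambda_k)=\mathrm{clip}(\beta L)$. Since $\lambda_k\le\beta L$, this gives $\operatorname{osc}(\log\tilde u)\le\log(\beta L/\lambda_k)$, and so $c_k\ge\log(\Lambda_k/(\beta L))$. ∎

**Proof of Theorem 2.** (a) The shapes converge by Lemma 4. Fix $z\in\operatorname{dom}g$ and let $R_k=\|x^k-z\|_{W^k}^2$. Lemma 1, multiplied by $2/\lambda_k$, gives

$$\|x^{k+1}-z\|^2_{W^k}+\frac2{\lambda_k}\big(F(x^{k+1})-F(z)\big)\le R_k+\frac\chi\ell e_k.$$

Suppose $F(x^{k+1})\ge F(z)$ for all $k\ge k_0$. For those $k$,

$$R_{k+1}+\frac2{\beta L}\big(F(x^{k+1})-F(z)\big)\le\exp(\omega_k)\Big(R_k+\frac\chi\ell e_k\Big).$$

Divide by $\exp(\omega_{k_0}+\dots+\omega_k)$ and telescope. By Lemmas 3 and 4, $R_k$ converges and

$$\sum_{k\ge k_0}\big(F(x^{k+1})-F(z)\big)\le\frac{\beta L}2\exp(2V)\Big(R_{k_0}+\frac{\chi\Gamma\Delta_0}\ell\Big).\tag{6}$$

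This rules out $F(z)<\lim_kF(x^k)$, so the limit is $F^\star$.

(b) For $z\in X^\star$ we may take $k_0=0$, so the iterates are bounded. By lower semicontinuity, a cluster point lies in $X^\star$. With that point as $z$, the convergent sequence $R_k$ has limit zero. Thus the iterates converge.

Next let $z$ be the minimizer nearest $x^0$. Then (6) gives

$$\sum_{j\ge1}(\hat F^{jM}-F^\star)\le\sum_{k\ge1}\Delta_k\le S.$$

Since $\hat F^k$ is nonincreasing, $\hat F^k-F^\star\le S/\lfloor k/M\rfloor$. Lemma 3 bounds $e_k+\dots+e_{2k-1}$ by $\Gamma$ times this quantity.

(c) Apply Lemma 1 with $z$ the minimizer nearest $x^{k+1}$:

$$\Delta_{k+1}\le\sqrt{2\Lambda_ke_k\Delta_{k+1}/\gamma}+\tfrac\chi2e_k.$$

Hence $\Delta_{k+1}\le(2\Lambda_k/\gamma+\chi)e_k$. With $\rho=\min\{\gamma,\ell\}/(6\beta L)$, Lemma 4 yields $e_k/2\ge\rho\exp(-c_k)\Delta_{k+1}$.

For $c\ge0$ we have $1+\rho\exp(-c)\ge(1+\rho)^{\exp(-c)}\ge(1+\rho)^{1-c}$. So (5) gives

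$$\Delta_{k+1}\le(1+\rho)^{c_k-1}(\hat F^k-F^\star).$$

Take the maximum over each block $jM\le k<(j+1)M$, bounding $c_k$ by its sum over the block. Multiplying over blocks gives

$$\hat F^k-F^\star\le\Delta_0(1+\rho)^{V-\lfloor k/M\rfloor}.$$

Finally, $\ell\|s^{k+1}\|^2\le2(\hat F^k-F^\star)$, so the iterates converge R-linearly. ∎

### A.3 Proof for Theorem 1

Moving $q^Tx$ into $g$ changes neither the iterates nor the metrics, so assume $q=0$. Fix $\bar x\in X^\star$, and put $z^\star=A\bar x$ and $\xi^\star=-A^T\nabla h(z^\star)\in\partial g(\bar x)$. Then

$$F(x)-F^\star=\big[h(Ax)-h(z^\star)-\langle\nabla h(z^\star),Ax-z^\star\rangle\big]+\varphi(x),$$

where $\varphi(x)=g(x)-g(\bar x)-\langle\xi^\star,x-\bar x\rangle$. Both terms are nonnegative.

As a function of $Ax$, the bracket is convex with a unique minimizer, so it has bounded level sets. Hence $A$ maps $\{F\le F(x^0)\}$ into a ball. On this ball, let $h$ be $\tau$-strongly convex with $\|\nabla h\|\le K$.

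We have $X^\star=\{x:Ax=z^\star,\ \varphi(x)\le0\}$, and $\nabla f=-\xi^\star$ on this set. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Thus, on $\operatorname{dom}g$,

$$\operatorname{dist}(x,X^\star)\le\text{const}\cdot\big(\|Ax-z^\star\|+\varphi(x)\big).$$

On the level set, $\|Ax-z^\star\|^2\le\frac2\tau(F(x)-F^\star)$ and $\varphi(x)^2\le\Delta_0(F(x)-F^\star)$. So the growth condition of Theorem 2(c) holds with some $\gamma>0$.

With $\delta,C$ from Lemma 2, let $\varepsilon=\delta/(2(C+K))$. Call step $k$ *flat* if $\|As^{k+1}\|<\varepsilon\|s^{k+1}\|$. By Lemma 2, a flat step satisfies

$$F(x^k)-F(x^{k+1})\ge\tfrac\delta2\|s^{k+1}\|.\tag{7}$$

In particular, its length is at most $\bar s:=2\Delta_0/\delta$.

**Lemma 5.** *There is a finite $J$ such that no more than $J$ consecutive steps are flat.*

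**Proof.** Let step $k$ be flat, and write $x=x^k$, $s=s^{k+1}$ and $U=U^k$.

*A short flat step involves no backtracking.* Define

$$\mathcal D(d)=g(x)-g(x+d)-\langle\nabla f(x),d\rangle.$$

Optimality of $s$ gives $\mathcal D(s)\ge\|s\|_U^2$. Convexity of $f$ and (7) give $\mathcal D(s)\ge\frac\delta2\|s\|$. The step $s'$ for the metric $U/\beta$ maximizes $\mathcal D-\frac12\|\cdot\|_{U/\beta}^2$, so

$$\mathcal D(s')-\tfrac12\|s'\|^2_{U/\beta}\ge\mathcal D(s)-\tfrac12\|s\|_U^2\ge\tfrac\delta4\|s\|.$$

By smoothness and Lemma 2,

$$F(x+s')\le F(x)-\tfrac12\|s'\|_{U/\beta}^2-\tfrac\delta4\|s\|+\tfrac12LC^2\|s\|^2.$$

If $\|s\|\le\delta/(2LC^2)$, then $U/\beta$ passes (5), so it cannot have been a rejected trial. In that case $u^k=v^k$ and $U\preceq LI$.

*A short flat step is followed by a step that is not flat.* When $U\preceq LI$, the vector $\zeta=y^{k+1}-Us\in\partial F(x^{k+1})$ has norm at most $2L\|s\|$. The growth condition gives $\operatorname{dist}(x^{k+1},X^\star)\le2\|\zeta\|/\gamma$. Since $\zeta-\nabla f(x^{k+1})\in\partial g(x^{k+1})$,

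$$\operatorname{dist}\big(\xi^\star,\partial g(x^{k+1})\big)\le2L(1+2L/\gamma)\|s\|.$$

The left side takes only finitely many values. So there is $\bar r>0$, independent of $k$, such that $\xi^\star\in\partial g(x^{k+1})$ after every flat step with $\|s\|\le\bar r$. For the next step,

$$g(x^{k+1})-g(x^{k+2})\le-\langle\xi^\star,s^{k+2}\rangle\le K\|As^{k+2}\|.$$

Lemma 2 then gives $\delta\|s^{k+2}\|\le(C+K)\|As^{k+2}\|$, so step $k+1$ is not flat.

In a run of flat steps, every step but the last is therefore longer than $\bar r$. By (7), the run has at most $1+2\Delta_0/(\delta\bar r)$ steps. ∎

**Proof of Theorem 1(a).** Let $\sigma_A$ be the least positive singular value of $A$. For $k\ge1$, strong convexity of $h$ and $y^k\in\operatorname{range}A^T$ give

$$\tau\|As^k\|^2\le\langle s^k,y^k\rangle\le\|y^k\|\,\|As^k\|/\sigma_A.$$

Hence $b_k\ge\underline b:=\min\{b_0,\tau\sigma_A^2\}$ for all $k$.

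Let $\nu_k=\min_iv_i^k$. If step $k$ is not flat, then $\nu_{k+1}\ge a_{k+1}\ge\tau\varepsilon^2$.

If step $k$ is flat, choose $i$ with $v_i^{k+1}=\nu_{k+1}$. Either $\nu_{k+1}=b_{k+1}\ge\underline b$, or $t_i^{k+1}\le\nu_{k+1}$. In the second case, (3), (4) and $a_{k+1}\le\nu_{k+1}\le L$ give

$$\mu\nu_k\le\mu u_i^k\le(\bar s^2+\mu)\nu_{k+1}+\bar s^2\sqrt{La_{k+1}}\le(2\bar s^2+\mu)\sqrt{L\nu_{k+1}}.$$

So after a flat step,

$$\nu_{k+1}\ge\phi(\nu_k),\qquad \phi(\nu):=\min\Big\{\underline b,\ \frac{\mu^2\nu^2}{L(2\bar s^2+\mu)^2}\Big\}.$$

The map $\phi$ is positive and nondecreasing on $(0,\infty)$. By Lemma 5, every $\nu_k$ is at least the result of applying $\phi$ at most $J$ times to $\min\{\nu_0,\tau\varepsilon^2\}$. Thus $\ell:=\inf_k\nu_k>0$, and Theorem 2(c) applies. ∎

**Lemma 6.** *Let $Q=\mathrm{Diag}(\sigma_1,\dots,\sigma_d)$ with $0<\sigma_1\le\dots\le\sigma_d\le L$, and let $\theta\in(0,1)$. Suppose a finite or infinite sequence satisfies $\|p^0\|=1$ and*

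$$p^{j+1}=(I-Q/\lambda_j)p^j,\qquad \lambda_{j+1}\|p^j\|^2\ge\langle p^j,Qp^j\rangle,\qquad \ell\le\lambda_j\le\frac{\sigma_1}{1-\theta}.$$

*Then $\|p^j\|\le\bar C\theta^j$, where $\bar C$ depends only on $d$, $\theta$ and $\chi=L/\ell\ge1$.*

**Proof.** Every multiplier $1-\sigma_i/\lambda_j$ lies in $[-\chi,\theta]$. We induct on $i$. Assume $\sum_{l<i}(p_l^j)^2\le C_i^2\theta^{2j}$ for all $j$, starting with $C_1=0$. Fix $j\ge1$.

If $\theta(p_i^{j-1})^2>C_i^2\theta^{2(j-1)}$, then the Rayleigh quotient of $Q$ at $p^{j-1}$ is at least $\sigma_i/(1+\theta)$. So $\lambda_j\ge\sigma_i/(1+\theta)$, and $|p_i^{j+1}|\le\theta|p_i^j|$.

Otherwise, $|p_i^{j+1}|\le\chi^2|p_i^{j-1}|\le\chi^2C_i\theta^{j-3/2}$.

Induction on $j$ now gives $|p_i^j|\le\max\{\chi/\theta,\ \chi^2C_i\theta^{-5/2}\}\,\theta^j$, which supplies $C_{i+1}$. ∎

**Proof of Theorem 1(b).** We first identify the active face, in the manner of Burke and Moré (1988). The subgradients

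$$\xi^{k+1}=-\nabla f(x^k)-U^ks^{k+1}\in\partial g(x^{k+1})$$

tend to $\xi^\star$. Hence $\xi^\star\in\partial g(x^k)\subseteq\partial g(x^\star)$ for large $k$. Monotonicity gives $\langle\xi-\xi^\star,x^k-x^\star\rangle\le0$ for all $\xi\in\partial g(x^\star)$. As $\xi^\star$ is in the relative interior, $x^k-x^\star\in T$.

Let $P$ be the orthogonal projection onto $T$, and put

$$H=P\nabla^2f(x^\star)|_T,\qquad r^k=P\big(\nabla f(x^k)-\nabla f(x^\star)\big).$$

For large $k$ we have $P(\xi^{k+1}-\xi^\star)=0$, so

$$PU^ks^{k+1}=-r^k,\qquad r^{k+1}=r^k+Hs^{k+1}+o(\|s^{k+1}\|).$$

Since $\nabla^2h(z^\star)\succ0$, we have $r^k\in\operatorname{range}(PA^T)=\operatorname{range}H$. The steps are nonzero, so $r^k\ne0$. In particular $H\neq0$ and $m_\star$ is well defined.

By Lemma 4, $W^k\to W\succeq I$ and $\limsup_k\lambda_k\le\beta L/\|W\|$. On $T$, define

$$B=PW|_T,\qquad Q=B^{-1/2}HB^{-1/2},\qquad p^k=B^{-1/2}r^k\in\operatorname{range}Q.$$

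Then $s^{k+1}=-\lambda_k^{-1}B^{-1/2}p^k+o(\|p^k\|)$. Moreover, $B\succeq I$ and $\lambda_{k+1}\ge a_{k+1}$ imply $\lambda_{k+1}\|s^{k+1}\|_B^2\ge\langle s^{k+1},y^{k+1}\rangle$. Therefore

$$p^{k+1}=(I-Q/\lambda_k)p^k+o(\|p^k\|),\qquad \lambda_{k+1}\|p^k\|^2\ge\langle p^k,Qp^k\rangle-o(\|p^k\|^2).$$

The positive eigenvalues of $Q$ are those of $H^{1/2}B^{-1}H^{1/2}$, so they lie in $[m_\star/\|W\|,L]$.

Set $\theta=1-m_\star/(\beta L)$ and fix an integer $j_0\ge1$. The tuples $(p^{k+j}/\|p^k\|,\lambda_{k+j})_{0\le j\le j_0}$ are bounded as $k\to\infty$. Each of their cluster points satisfies the hypotheses of Lemma 6, in an eigenbasis of $Q$ on its range. Hence

$$\limsup_k\frac{\|p^{k+j_0}\|}{\|p^k\|}\le\bar C\theta^{j_0},\qquad\text{so}\qquad\limsup_k\|p^k\|^{1/k}\le\bar C^{1/j_0}\theta.$$

Let $j_0\to\infty$. The claim follows from $\|x^k-x^\star\|\le\sum_{j\ge k}\|s^{j+1}\|$ and $\|s^{j+1}\|=O(\|p^j\|)$. ∎

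### A.4 Derivations for the instances in Section 4

**Proof of Proposition 1.** In one dimension $a_k=b_k=y^k/s^k$, so the trial step is the secant step for $f'$. Put $\eta_j=2^{-j}/100$, $z_j=4+2^{-j}$ and $l_0=0$, and define

$$l_j'=\frac{l_j+\eta_jz_j}{1+\eta_j},\qquad \eta_j'=\eta_j\frac{z_{j+1}-l_j'}{z_{j+1}-l_j},\qquad l_{j+1}=\frac{l_j'+\eta_j'z_{j+1}}{1+\eta_j'}.$$

By induction, all $l_j,l_j'$ lie in $[0,0.2]$, and

$$\eta_j\le l_j'-l_j\le5\eta_j,\qquad \eta_{j+1}<\eta_j'<\eta_j,\qquad \eta_j'\le l_{j+1}-l_j'\le5\eta_j'.$$

Let $l_\infty=\lim_jl_j$. Define $f'$ by linear interpolation of $f'(l_j)=-\eta_j$ and $f'(l_j')=-\eta_j'$. Extend it by $-\eta_0$ for $x\le0$, and by $\min\{1,x-l_\infty\}$ for $x\ge l_\infty$. It is nondecreasing and $1$-Lipschitz, and vanishes only at $l_\infty$. Set $f(l_\infty)=0$.

From $x^{-1}=l_0'$ and $x^0=z_1$, the secant steps visit $l_1,l_1',z_2,l_2,l_2',z_3,\dots$. We have $f(z_j)\ge3.3$ and $f(l_j),f(l_j')\le0.002$.

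The steps to $l_j$ and $l_j'$ have $e_k=|f'(x^k)s^{k+1}|\le5$, so they pass (5). The step to $z_{j+1}$ has

$$e_k\le5\eta_j<2^{-j-1}=f(z_j)-f(z_{j+1}).$$

It also passes, because $z_j$ is still in the window when $M\ge3$. ∎

**Proof of Proposition 2.** *A cycle in three coordinates.* For small $\varepsilon>0$, let

$$X_0=(2,0,0),\quad X_1=(0,1,6\varepsilon),\quad X_2=(0,0,2\varepsilon),\quad X_3=(0,0,\varepsilon).$$

Let $g$ be affine on this tetrahedron, with vertex values $0,12\varepsilon^2,4\varepsilon^2,\varepsilon^2$, and infinite outside. Let $f_1$ be a smooth, strongly convex function of the first two coordinates with these data:

| point | value | gradient |
|---|---|---|
| $(2,0)$ | $7/2$ | $(2,-3)$ |
| $(0,1)$ | $1/2$ | $(2,2)$ |
| $(0,0)$ | $0$ | $(0,0)$ |

Such a function exists because all six convexity inequalities between the data are strict. To construct it, subtract a small quadratic from the data, take the maximum of the tangent planes, mollify with a narrow symmetric kernel, and add the quadratic back.

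The step from $X_i$ with metric $uI$ ends at $X_{i+1}$ (indices modulo 4) if

$$\langle\nabla f_1(X_i)+u(X_{i+1}-X_i),X-X_{i+1}\rangle+g(X)-g(X_{i+1})\ge0$$

at the other three vertices $X$. Take $u$ to be the value $a_k$ produced by the preceding edge of the cycle. Up to factors $1+O(\varepsilon^2)$, we obtain:

| step | $u$ | left sides |
|---|---|---|
| $X_0\to X_1$ | $1$ | $2,\ 2,\ 2$ |
| $X_1\to X_2$ | $1$ | $4,\ 1,\ \varepsilon^2$ |
| $X_2\to X_3$ | $2$ | $\varepsilon^2,\ \varepsilon^2,\ \varepsilon^2$ |
| $X_3\to X_0$ | $0$ | $12\varepsilon^2,\ 4\varepsilon^2,\ \varepsilon^2$ |

Fix a small $\varepsilon$. All left sides are positive, so the cycle persists for positive metrics close to these values. The first three steps pass (5) strictly against the reference value $7/2$.

*A fourth coordinate.* Add a free coordinate $w$, and let $f=f_1+\psi(w)$ with $\psi(w)=w^2/2$ for $w\le0$. For small $\eta>0$, prescribe $w^{-1}=0$ and $w^k=\eta^{k+1}$ for $k\not\equiv3\pmod4$. For $k=3,7,\dots$ we will choose $w^k\in[-\eta^{k+1},0]$. Start from $x^{-1}=(X_3,0)$ and $x^0=(X_0,\eta)$. The trial steps produce these values if

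$$\psi'(w^k)=a_k(w^k-w^{k+1})\qquad(k\ge0).\tag{8}$$

We arrange this inductively. For $k\not\equiv3$, let (8) define $\psi'(w^k)$. Substitution into the definition of $a_k$ gives a linear equation for $a_k$. Its solution is continuous in $w^{k+1}$ and lies within $O(\eta^2)$ of the three-coordinate value, uniformly in $k$.

For $k\equiv3$,

$$a_k=\frac{(w^{k-1}-w^k)(\psi'(w^{k-1})-w^k)}{\varepsilon^2+(w^{k-1}-w^k)^2}$$

is positive, continuous in $w^k$, and $O(\eta^{2k})$. The difference $w^k-a_k(w^k-w^{k+1})$ is positive at $w^k=0$ and negative at $w^k=-\eta^{k+1}$. Choose $w^k$ to be a root, so that (8) holds.

At the positive nodes, $\psi'(w^k)/w^k\in[\frac12,3]$, and successive nodes have ratio at most $\eta$. For small $\eta$, linear interpolation therefore gives $\psi'$ slopes in $[\frac14,4]$. Extend it with slope $1$ beyond $\eta$. Assumption P holds, with $A$ deleting the third coordinate.

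For small $\eta$, the steps with $k\not\equiv3$ still pass (5). For $k\equiv3$, the point $x^{k-3}$ is in the window, $e_k=O(\eta^{2k})$, and

$$F(x^{k-3})-F(x^{k+1})=\psi(\eta^{k-2})-\psi(\eta^{k+2})\ge\tfrac18(\eta^{2k-4}-\eta^{2k+4}).$$

So these steps pass as well. Hence $F(x^{4j})\ge7/2$ for all $j$, while $F^\star\le\varepsilon^2$. ∎

**Proof of Proposition 3.** Let $f(x)=\frac12(\sqrt{m}\,x_1+\sqrt{L-m}\,x_2)^2$ with $0<m<L$, and let $g$ be the indicator of $\{x_2=0\}$. Theorem 1(b) applies with $x^\star=0$ and $m_\star=m$.

Start from $x^{-1}=(2\eta,0)$, $x^0=(\eta,0)$ and $u^{-1}=(L,L)$. Then $a_k=m$ and $b_k=L$, every trial step is accepted, and

$$x_1^{k+1}=\Big(1-\frac m{u_1^k}\Big)x_1^k,\qquad u_1^k-m=\frac{u_1^{k-1}-m}{1+(s_1^k)^2/\mu}.$$

The sequence $x_1^k$ is positive and decreasing, so $\sum_k(s_1^k)^2\le4\eta^2$. Thus $u_1^k\ge m+(L-m)\exp(-4\eta^2/\mu)$ for all $k$. As $\eta\to0$, the contraction factors tend to $1-m/L$ uniformly in $k$. ∎
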